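# The Price of No Regret in Selective Mixup Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

SelMix fine-tunes a classifier for a non-decomposable metric by favoring the class pairs whose mixup has high *gain*, the first-order change in the metric. Its sampling policy is supported by a regret bound: no fixed distribution over pairs has a noticeably larger average gain. We show that this cannot be improved to a comparison of metrics, because low regret can itself force failure. We study a linear head trained by population gradient steps of constant size. On a two-class instance in $\mathbb R^3$, the pre-trained model and uniform mixup have nearly perfect recall, yet **every** policy with vanishing regret drives both recalls to chance on average over time. This holds for exact gains and for the centroid formula of SelMix. With positive weight decay, the classes are Gaussians with a common covariance. For smooth concave objectives and smooth, strongly convex mixup losses, we then determine the exact worst-case cost of vanishing regret in the small-step limit.

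## 1 Introduction

Metrics such as worst-case recall and the H-mean of recalls are not averages of per-sample losses, which makes them hard to optimize. Ramasubramanian et al. (2024) approach them through selective mixup. Their method, SelMix, estimates how much a step on each class pair would change the metric and samples pairs accordingly.

They support the sampling rule with two results. Their Theorem 4.2 gives convergence for concave objectives, *assuming* that the sampled direction is aligned with the gradient. Their Theorem 4.3 needs no alignment. It says that exponential weights on cumulative gains matches any non-adaptive policy in average gain, up to $2\log K/(sT)$.

The second result scores the competing policy at the models that SelMix visits. A user would rather compare against the model that the competitor would have trained. We determine how much of that stronger guarantee is available to any policy with vanishing regret. Our contributions, all for a linear head with population gradients, are as follows.

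- **Collapse to chance (Theorem 1).** On one two-class instance, uniform mixup keeps the expected minimum recall above $1-\varepsilon$. Every no-regret policy has long-run recalls at most $1/2+\varepsilon$. The instance works for mean recall, G-mean, H-mean and minimum recall, computed from the true confusion matrix.
- **An exact error floor (Theorem 2).** Suppose the mixup losses have condition number $\kappa$, the objective is concave and $\gamma$-smooth, and the iterates stay within distance $R$ of a nearly optimal fixed-mixup solution. The worst-case excess of a no-regret policy is then $\big(\frac{\kappa-1}{\kappa+1}\big)^2\gamma R^2/2$ in the small-step limit.
- **An exact ratio with a threshold (Theorem 3).** If the objective is also strongly concave, with condition number $M$, we find the optimal approximation ratio against fixed mixup distributions. It is finite exactly when $(\sqrt\kappa-1)(\sqrt M-1)<2$.

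Each lower bound holds for all no-regret policies at once, including those that know the instance. A better online learning algorithm therefore cannot help.

## 2 Related Works

**Gain-Based Data Selection.** Exponential weights on gradient alignments also drives the data-mixing methods DoGE and DGA (Fan et al., 2024a,b). The closest negative result is due to Das et al. (2026). They show that one such greedy algorithm fails on a one-dimensional quadratic problem when started far from the optimum, and that longer lookahead helps. Their example has $\kappa=1$, where our upper bounds show that no-regret policies recover in the long run. Our failure is permanent, starts from a nearly perfect classifier, and affects every no-regret policy. Ivanova and Ablin (2023) identify a different problem, the collapse of warm-started bilevel reweighting onto sparse weights. The tension between fast and slow directions that we exploit is the short-horizon bias described by Wu et al. (2018).

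**Regret in Reactive Environments.** Arora et al. (2012) distinguish external regret from policy regret, and Arora et al. (2018) show that the two can be incompatible against an adversary with memory. Our rewards cannot be designed freely: they are derivatives of one metric along mixup gradients. Our upper bounds average a pointwise inequality, as in the smoothness arguments of Roughgarden (2015).

**Limits of Mixup.** Chidambaram et al. (2022) give data on which ordinary mixup fails, and Teney et al. (2023) relate selective mixup to resampling. In our example uniform mixup succeeds, and the selection of pairs causes the failure.

**Tools.** We combine interpolation inequalities as in Taylor et al. (2017), and use a storage function in the sense of Willems (1972). Our extremal directions are those of Wielandt's inequality. The condition $(\sqrt\kappa-1)(\sqrt M-1)<2$ is classical as a criterion for the symmetrized product of two positive definite matrices to be positive definite (Strang, 1962).

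## 3 Problem Setup

**Notation.** Class $k\in[K]$ has a fixed feature distribution $\mathcal D_k$ with centroid $z_k$, shared by training and validation. The head $W$ has $K$ columns. We take them to sum to zero, which all updates preserve. Fix $b=\beta_{\min}\in(0,1)$ and a weight decay $\lambda\ge0$. For a pair $a=(i,j)$, let

$$L_a(W)=\mathbb E\,\mathcal L_{\rm SCE}\big(W^\top(\beta x+(1-\beta)x'),\,i\big)+\tfrac\lambda2\|W\|^2,\qquad V_a=-\nabla L_a.$$

Here $\mathcal L_{\rm SCE}$ is the softmax cross-entropy, and $x\sim\mathcal D_i$, $x'\sim\mathcal D_j$ and $\beta\sim U[b,1]$ are independent.

**Policies and regret.** A policy is any randomized rule that chooses $a_t$ from the history. It may know the instance and the horizon. The update and the gains for an objective $\psi$ are

$$W^{t+1}=W^t+\eta V_{a_t}(W^t),\qquad G_a^t=\langle\nabla\psi(W^t),V_a(W^t)\rangle.$$

This update is the population version of the SGD step in SelMix. The regret is

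$$\mathrm{Reg}_T=\max\Big\{0,\ \max_a\frac1T\sum_{t=1}^T\mathbb E\big[G^t_a-G^t_{a_t}\big]\Big\},$$

and a policy is *no-regret* if $\mathrm{Reg}_T\to0$.

The *cumulative* SelMix policy samples from $\mathrm{softmax}(s\sum_{t'\le t}G^{t'})$. For gains normalized to $[-1,1]$, it satisfies $\mathrm{Reg}_T\le2\log K/(sT)$ (Ramasubramanian et al., 2024, App. C.4). The *current-gain* policy of their Algorithm 1 samples from $\mathrm{softmax}(sG^t)$.

**Two classes.** For $K=2$, write $W=(w,-w)/\sqrt2$ and absorb a factor $\sqrt2$ into the features. Put $y_1=1$, $y_2=-1$ and $X_{ij}=y_i(\beta x+(1-\beta)x')$. With $\sigma$ the sigmoid,

$$V_a(w)=\mathbb E[\sigma(-w\cdot X_a)X_a]-\lambda w,\qquad \mathrm{rec}_k(w)=\Pr_{x\sim\mathcal D_k}(y_k\,w\cdot x>0).$$

For a metric of the recalls, the **exact gain** is

$$G_a=\sum_k\alpha_k\langle\nabla\mathrm{rec}_k,V_a\rangle,\qquad\alpha_k=\partial\psi/\partial\,\mathrm{rec}_k.$$

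The **centroid gain** computed by SelMix (their Theorem 4.1) reduces to

$$\widehat G_a=\sum_k\alpha_k\,\mathrm{rec}_k(1-\mathrm{rec}_k)\,\langle y_kz_k,\widehat V_a\rangle,$$

where $\widehat V_a$ is $V_a$ with $x,x'$ replaced by $z_i,z_j$.

We allow any weights $\alpha_k\ge0$ with $\alpha_1+\alpha_2\ge1$, and they may change at every step. This covers the simplex multipliers that SelMix uses for minimum recall. It also covers the arithmetic, geometric and harmonic means. Each is concave and 1-homogeneous, so its partial derivatives sum to at least its value at $(1,1)$.

## 4 Limits of Selective Mixup for Non-Decomposable Objectives

We **a)** state the collapse of no-regret policies, **b)** describe its cause, and **c)** give matching bounds for concave objectives. All proofs are in the Appendix.

**Theorem 1.** *Fix $b\in(0,1)$, $\lambda\ge0$ and $\varepsilon\in(0,1/4)$. There are two class distributions on $\mathbb R^3$ and constants $\eta_0,C,s_0>0$ with the following properties. If $\lambda>0$, the classes are Gaussians with a common covariance. If $\lambda=0$, they are translates of a mixture of two centered Gaussians.*

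*Let $w^1$ minimize the class-balanced cross-entropy with weight decay $\lambda$ and no mixup, and let $0<\eta\le\eta_0$.*

1. *Both recalls of $w^1$ are at least $1-\varepsilon$. Under uniform mixup, $\mathbb E\min_k\mathrm{rec}_k(w^t)\ge1-\varepsilon$ for all $t$.*
2. *With regret measured in either exact or centroid gains, every policy satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\max_k\mathrm{rec}_k(w^t)\le\frac12+\varepsilon+C\Big(\mathrm{Reg}_T+\frac1{\eta T}\Big).$$
3. *For either gain and every $s>0$, the cumulative policy almost surely has $\max_k\mathrm{rec}_k(w^t)\le\frac12+\varepsilon$ for all large $t$. For $s\ge s_0$, the current-gain policy makes the limit superior of the average in part 2 at most $\frac12+\varepsilon$.*

**Why the gains mislead.** The first feature carries the signal. The second is mostly noise and has large variance, so its weight responds quickly to the choice of pair. The third is pure noise with a nonzero mean common to both classes. Its weight responds slowly, and stays near zero as long as the two labels are used equally often.

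Exact gains are dominated by the fast weight and always favor the pair $(2,1)$, which shrinks it most. Centroid gains are dominated by the signal weight and always favor $(1,1)$. In either case, low regret requires training on one label almost all the time. The third weight then grows until its noise overwhelms the signal.

### 4.1 Theoretical Analysis for Concave Objectives

We now allow any $K$ and use exact gains. We keep the concavity and smoothness assumed in the convergence analysis of SelMix, and drop its alignment condition.

**Assumption A.** Each $L_a$ is twice continuously differentiable with $\mu I\preceq\nabla^2L_a\preceq\kappa\mu I$, where $\mu>0$. The objective $\psi$ is concave, has a $\gamma$-Lipschitz gradient, and has a maximizer $W^*$. The step size satisfies $0<\eta\le1/(\kappa\mu)$.

For a fixed distribution $P$ over pairs, let $W_P$ minimize $L_P=\sum_aP_aL_a$. Sampling from $P$ is SGD on $L_P$, so $W_P$ is the model that this non-adaptive policy trains. Let $R$ bound $\|W^t-W_P\|$ for all sequences of pairs; App. C shows that such an $R$ exists. Define

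$$\mathcal E(W)=\psi(W^*)-\psi(W),\qquad\overline{\mathcal E}_T=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(W^t),\qquad\mathrm{err}=\mathrm{Reg}_T+\eta+\frac1{\eta T}.$$

Below, $C$ depends on the instance but not on the policy, $\eta$ or $T$. A *planar instance* has two Gaussian classes in $\mathbb R^2$ with a common covariance, weight decay $\lambda=1$, a quadratic $\psi$, and $W^1=W_P$.

**Theorem 2.** *Let $\theta=\frac{\kappa-1}{\kappa+1}$.*

*(a) Under Assumption A, for every policy and every $P$,*
$$\overline{\mathcal E}_T\le\Big(\sqrt{\mathcal E(W_P)}+\theta\sqrt{\gamma R^2/2}\Big)^2+C\,\mathrm{err}.$$

*(b) For all $\kappa>1$ and $E_0,\varepsilon>0$, there is a planar instance satisfying Assumption A, with $\gamma R^2=2$ and $|\mathcal E(W_P)-E_0|\le\varepsilon$, on which every policy has*
$$\overline{\mathcal E}_T\ge\Big(\sqrt{\mathcal E(W_P)}+\theta\Big)^2-\varepsilon-C\,\mathrm{err}.$$

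When $W_P=W^*$, smoothness alone gives $\mathcal E(W^t)\le\gamma R^2/2$. So as $\mathcal E(W_P)\to0$, a regret bound improves this trivial estimate by exactly the factor $\theta^2$. In particular, it cannot replace the alignment assumption.

**Theorem 3.** *Suppose in addition that $\psi$ is $(\gamma/M)$-strongly concave, where $M\ge1$. Put*
$$\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\rho=\begin{cases}\Big(\dfrac{1+M\tau^2}{1-M\tau^2}\Big)^2&\text{if }M\tau^2<1,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

*(a) If $\rho<\infty$, then $\overline{\mathcal E}_T\le\rho\,\mathcal E(W_P)+C\,\mathrm{err}$ for every policy and every $P$.*

*(b) For all $\kappa>1$, $M\ge1$ and $\rho'<\rho$, there is a planar instance satisfying these assumptions, with $\mathcal E(W_P)>0$, on which every policy has $\overline{\mathcal E}_T\ge\rho'\,\mathcal E(W_P)-C\,\mathrm{err}$.*

The condition $M\tau^2<1$ is equivalent to $(\sqrt\kappa-1)(\sqrt M-1)<2$. For $\kappa=M$, no finite ratio is possible once $\kappa\ge3+2\sqrt2\approx5.83$. The hoped-for ratio $\rho=1$ holds only for $\kappa=1$.

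## 5 Conclusion and Discussion

Low regret in gain can force a selective mixup policy to ruin a classifier that uniform mixup preserves. For smooth concave objectives and strongly convex losses, conditioning determines the worst-case damage, and that worst case is the same for all no-regret policies. Better guarantees must come from further assumptions, such as alignment, or from a change in the method, such as preconditioning or the longer lookahead of Das et al. (2026).

## References

- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- R. Arora, M. Dinitz, T. Marinov, M. Mohri. Policy regret in repeated games. NeurIPS, 2018.
- M. Chidambaram et al. Towards understanding the data dependency of mixup-style training. ICLR, 2022.
- R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
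- S. Fan, M. Pagliardini, M. Jaggi. DoGE: domain reweighting with generalization estimation. ICML, 2024a.
- S. Fan, D. Grangier, P. Ablin. Dynamic gradient alignment for online data mixing. arXiv:2410.02498, 2024b.
- A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- S. Ramasubramanian, H. Rangwani, S. Takemori, K. Samanta, Y. Umeda, R. V. Babu. Selective mixup fine-tuning for optimizing non-decomposable objectives. ICLR, 2024.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. J. ACM, 2015.
- G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly, 1962.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- D. Teney et al. Selective mixup helps with distribution shifts, but not (only) because of mixup. arXiv:2305.16817, 2023.
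- J. C. Willems. Dissipative dynamical systems, Part I. Arch. Ration. Mech. Anal., 1972.
- Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. ICLR, 2018.

# Appendix

## A Linearization of the Mixup Dynamics

Our constructions have a small parameter $\delta>0$. Class $k\in\{1,2\}$ is distributed as $z_k+\xi$, where

$$z_k=\delta(c+y_ku)$$

and $c,u$ stay bounded as $\delta\to0$. The noise $\xi$ has mean zero, bounded fourth moment and covariance $\Sigma+O(\delta^2)$, with $\Sigma$ diagonal and independent of $\delta$.

Let $v=\mathbb E[\beta^2+(1-\beta)^2]\in[\frac12,1]$. Let $b_{ij}=1$ if $i=j$, and $b_{ij}=b$ otherwise. Define

$$H=\lambda I+\tfrac v4\Sigma=\mathrm{diag}(h_l),\qquad m_{ij}=\tfrac12H^{-1}(y_ic+b_{ij}u),$$

where we assume $H\succ0$.

**Lemma A.1.** *Uniformly for $q$ in bounded sets,*
$$V_a(\delta q)=\delta H(m_a-q)+O(\delta^3).\tag{1}$$
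*Suppose $\eta\le1/\max_lh_l$ and $w^1/\delta=q^1+O(\delta^2)$ with $q^1$ bounded. Define $q^{t+1}=q^t+\eta H(m_{a_t}-q^t)$. Then $w^t/\delta=q^t+O(\delta^2)$, uniformly in $t$, $\eta$ and the sequence of pairs.*

*Proof.* Since $\mathbb E[2\beta-1]=b$, we have $\mathbb EX_a=2\delta Hm_a$. Also $\mathbb EX_aX_a^\top=v\Sigma+O(\delta^2)$. The bound $|\sigma(-z)-\frac12+\frac z4|\le|z|^3/48$ gives

$$V_a(w)=\tfrac12\mathbb EX_a-\big(\lambda I+\tfrac14\mathbb EX_aX_a^\top\big)w+O(\|w\|^3),$$

which proves (1).

Each coordinate of $q^{t+1}$ is a convex combination of the same coordinate of $q^t$ and $m_{a_t}$, so $q^t$ stays bounded. Let $e_t=\|w^t/\delta-q^t\|$. While $e_t\le1$, equation (1) gives

$$e_{t+1}\le(1-\eta\min_lh_l)\,e_t+C\eta\delta^2.$$

For small $\delta$, induction yields $e_t\le\max\{e_1,\,C\delta^2/\min_lh_l\}$. ∎

The lemma, and hence Theorem 1, also tolerates arbitrary errors of norm at most $\delta^3$ in the update directions.

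## B Proof of Theorem 1

We choose $N$, then $S$, then $\delta$. Implicit constants may depend on $b,\lambda,\varepsilon,N,S$.

**The instance.** Let $\Phi$ be the standard normal distribution function. Choose $N$ so that

$$\Phi(bN/8)\ge1-\varepsilon/4,\qquad\Phi\big(9/(2N)\big)\le\tfrac12+\varepsilon/2.$$

Set $\omega=0$ if $\lambda>0$, and $\omega=\varepsilon/4$ if $\lambda=0$. Let

$$\xi\sim(1-\omega)\,\mathcal N\big(0,\mathrm{diag}(\delta^4,S,1)\big)+\omega\,\mathcal N\big(0,\mathrm{diag}(1,S,1)\big).$$

Then $\Sigma=\mathrm{diag}(\omega,S,1)$. The numbers $h_1,h_3$ are positive and independent of $S$, while $h_2\to\infty$ as $S\to\infty$. Put

$$\Lambda=\mathrm{diag}\Big(1,\ \frac{2h_1\delta}{N\sqrt S},\ 2h_1\delta N\Big),\qquad u=2H\Lambda(1,1,0)^\top,\qquad c=2H\Lambda\big(\tfrac b2,\tfrac b2,1\big)^\top.$$

This gives $m_{ij}=\Lambda(\phi_{ij},\phi_{ij},y_i)^\top$, where

$$\phi_{11}=1+\tfrac b2,\qquad\phi_{12}=\tfrac{3b}2,\qquad\phi_{21}=\tfrac b2,\qquad\phi_{22}=1-\tfrac b2.$$

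The largest is $\phi_{11}$ and the smallest is $\phi_{21}$, each by a margin of at least $\min\{b,1-b\}$. We use coordinates $w=\delta\Lambda p$ and the box

$$\mathcal B=[\tfrac b2,1+\tfrac b2]^2\times[-1,1].$$

**The pre-trained model.** Let $L_0$ be the pre-training loss and $H_0=\lambda I+\Sigma/4$. The proof of (1), with $\beta\equiv1$, gives

$$\nabla L_0(\delta q)=\delta H_0(q-q^1)+O(\delta^3),\qquad q^1=\tfrac12H_0^{-1}u.$$

For a large constant $C$, this gradient points strictly outward on the sphere $\|q-q^1\|=C\delta^2$. Since $L_0$ is strictly convex, its minimizer exists and satisfies $w^1/\delta=q^1+O(\delta^2)$.

Write $p^t=\Lambda^{-1}q^t$. From $\frac12H_0\preceq H\preceq H_0$ we get $p^1\in[\frac12,1]^2\times\{0\}\subset\mathcal B$. Let $\eta_0=1/\max_lh_l$. When $a_t=(i,j)$,

$$p^{t+1}=p^t+\eta H\big((\phi_{ij},\phi_{ij},y_i)^\top-p^t\big),\tag{2}$$

so $p^t\in\mathcal B$ for all $t$. As $\|\Lambda^{-1}\|=O(1/\delta)$, Lemma A.1 gives $(\delta\Lambda)^{-1}w^t=p^t+O(\delta)$.

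**The recalls.** Let $n(p)=(p_2^2/N^2+N^2p_3^2)^{1/2}$. At $w=\delta\Lambda p$, the signed logit of class $k$ has mean $2h_1\delta^2\phi_{kk}p_1+O(\delta^4)$. Its variances in the two noise components are

$$\delta^6p_1^2+4h_1^2\delta^4n(p)^2\qquad\text{and}\qquad\delta^2p_1^2+4h_1^2\delta^4n(p)^2.$$

After cancelling powers of $\delta$, both ratios of mean to standard deviation extend to smooth functions of $(p,\delta)$ near $\mathcal B\times\{0\}$. At $\delta=0$ they equal $\phi_{kk}p_1/n(p)$ and $0$. Hence $\mathrm{rec}_k(\delta\Lambda p)$ and its gradient in $p$ are within $O(\delta)$ of those of

$$F_k(p)=\frac\omega2+(1-\omega)\,\Phi\Big(\frac{\phi_{kk}p_1}{n(p)}\Big).$$

On $\mathcal B$ we have $b/4\le\phi_{kk}p_1\le9/4$. If $|p_3|\le N^{-2}$, then $n(p)\le2/N$, so $F_k\ge1-\varepsilon/2$. If $|p_3|\ge\frac12$, then $n(p)\ge N/2$, so $F_k\le\frac12+\varepsilon/2$. For small $\delta$, therefore,

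$$|p^t_3|\le N^{-2}\ \Rightarrow\ \min_k\mathrm{rec}_k(w^t)\ge1-\tfrac{3\varepsilon}4,\tag{3}$$

$$|p^t_3|\ge\tfrac12\ \Rightarrow\ \max_k\mathrm{rec}_k(w^t)\le\tfrac12+\tfrac{3\varepsilon}4.\tag{4}$$

**Exact gains favor $(2,1)$.** We have $\nabla F_k=\chi_k\nabla\log(p_1/n)$, where $\chi_k$ is continuous and positive on $\mathcal B$. By (1) and the chain rule, at $w^t$ and with $p=p^t$,

$$\langle\nabla\mathrm{rec}_k,V_{21}-V_{ij}\rangle=\chi_k\left[(\phi_{ij}-\phi_{21})\Big(\frac{h_2p_2}{N^2n^2}-\frac{h_1}{p_1}\Big)+(1+y_i)\frac{h_3N^2p_3}{n^2}\right]+O(\delta).$$

For $(i,j)\ne(2,1)$, the coefficient of $h_2$ in the bracket has a positive lower bound on $\mathcal B$, and the other terms are bounded. These bounds do not depend on $S$. Fix $S$ so large that the bracket is at least $1$ on $\mathcal B$ and $h_2\ge4N^4h_3/\varepsilon$.

Since $\alpha_k\ge0$ and $\alpha_1+\alpha_2\ge1$, for small $\delta$ the difference $G^t_{21}-G^t_a$ has a uniform positive lower bound for all $a\ne(2,1)$.

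**Centroid gains favor $(1,1)$.** Logits at mixed centroids are $O(\delta^2)$, so $\widehat V_a=\delta Hm_a-\lambda w+O(\delta^3)$. Since $y_kz_k=2\delta Hm_{kk}$,

$$\langle y_kz_k,\widehat V_{11}-\widehat V_a\rangle=2\delta^2h_1^2\phi_{kk}(\phi_{11}-\phi_a)+O(\delta^4).$$

For small $\delta$, the recalls are bounded away from $0$ and $1$, because $F_k$ is. So $\widehat G^t_{11}-\widehat G^t_a$ has a uniform positive lower bound for all $a\ne(1,1)$.

Now fix $\delta$. For either gain, there are a pair $a^*=(i^*,j^*)$ and a constant $\Delta>0$ such that $a^*$ beats every other pair by $\Delta$, at every step of every run.

**Part 1.** Since $p^1_3=0$, the first claim follows from (3). Under uniform mixup, the signs $y_i$ in (2) are independent and unbiased, so

$$\mathbb E(p_3^{t+1})^2=(1-\eta h_3)^2\,\mathbb E(p_3^t)^2+\eta^2h_3^2.$$

By induction, $\mathbb E(p_3^t)^2\le\eta h_3\le h_3/h_2$. Markov's inequality gives $\Pr(|p^t_3|>N^{-2})\le\varepsilon/4$, and (3) gives the second claim.

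**Part 2.** Let $Z_T$ count the steps $t\le T$ with $a_t\ne a^*$. Then $\mathbb EZ_T\le T\,\mathrm{Reg}_T/\Delta$. Put $f_t=1-y_{i^*}p_3^t\ge0$. We have $f_1=1$, and by (2),

$$f_{t+1}\le(1-\eta h_3)f_t+2\eta h_3\mathbf 1[a_t\ne a^*].\tag{5}$$

Summing gives $\sum_{t\le T}f_t\le2Z_T+1/(\eta h_3)$. So $f_t>\frac12$ on at most $4Z_T+2/(\eta h_3)$ steps. On all other steps (4) applies, and thus

$$\frac1T\sum_{t=1}^T\mathbb E\max_k\mathrm{rec}_k(w^t)\le\frac12+\frac{3\varepsilon}4+\frac{4\,\mathbb EZ_T}T+\frac2{\eta h_3T}.\tag{6}$$

**Part 3.** The cumulative policy has $\Pr(a_t\ne a^*)\le3e^{-s\Delta t}$. By Borel–Cantelli, it almost surely plays only $a^*$ from some time on. Then $f_t\to0$ by (5), and (4) applies.

The current-gain policy has $\Pr(a_t\ne a^*)\le3e^{-s\Delta}$, even if it refreshes its gains only periodically. Choose $s_0$ with $12e^{-s_0\Delta}\le\varepsilon/4$ and apply (6). ∎

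## C Proofs of the Upper Bounds

We use the following fact (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex with an $\ell$-Lipschitz gradient, then

$$F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle+\frac{\|\nabla F(y)-\nabla F(z)\|^2}{2\ell}.\tag{7}$$

**Reduction to a pointwise bound.** Each map $W\mapsto W+\eta V_a(W)$ is $(1-\eta\mu)$-Lipschitz. By induction,

$$\|W^t-W_P\|\le\max\big\{\|W^1-W_P\|,\ \max_a\|V_a(W_P)\|/\mu\big\}.$$

So $R$ exists, and all directions have norm at most some constant $B$. Smoothness gives

$$\eta G^t_{a_t}\le\mathcal E(W^t)-\mathcal E(W^{t+1})+\gamma\eta^2B^2/2.$$

With $G_P^t=\sum_aP_aG_a^t$, summing yields

$$\frac1T\sum_t\mathbb EG_P^t\le\mathrm{Reg}_T+\frac{\mathcal E(W^1)}{\eta T}+\frac{\gamma\eta B^2}2\le C\,\mathrm{err}.$$

It therefore suffices to bound $\mathcal E(W^t)$ by the claimed quantity plus a fixed positive multiple of $G_P^t$.

Write $x=W^t$, $p=W_P$, $d=x-p$ and $g=\nabla\mathcal E(x)$. Let $\bar H$ be the average of $\nabla^2L_P$ over the segment from $p$ to $x$. It is symmetric with spectrum in $[\mu,\kappa\mu]$. Since $\nabla L_P(p)=0$,

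$$G_P^t=\langle g,\bar Hd\rangle.$$

**Proof of Theorem 2(a).** For $\nu=2/((\kappa+1)\mu)$ we have $\|I-\nu\bar H\|\le\theta$. Hence $\langle g,d\rangle\le\nu G_P^t+\theta R\|g\|$. Put $g_p=\nabla\mathcal E(p)$. By (7) and the triangle inequality,

$$\begin{aligned}\mathcal E(x)&\le\mathcal E(p)+\nu G_P^t+\theta R\|g_p\|+\theta R\|g-g_p\|-\frac{\|g-g_p\|^2}{2\gamma}\\&\le\mathcal E(p)+\nu G_P^t+\theta R\|g_p\|+\frac{\gamma\theta^2R^2}2.\end{aligned}$$

Applying (7) with $z=W^*$ gives $\|g_p\|\le\sqrt{2\gamma\mathcal E(p)}$, which completes the square. ∎

**Proof of Theorem 3(a).** Let $r=\sqrt\rho\ge1$ and $J=\bar H/(\mu\sqrt\kappa)$. We prove

$$r^2\mathcal E(p)-\mathcal E(x)+r\langle g,Jd\rangle\ge0.\tag{8}$$

By translating and scaling, assume that $W^*=0$ and that $\mathcal E$ is $1$-strongly convex and $M$-smooth. Take $M>1$; the case $M=1$ of (8) follows by continuity.

Apply (7) to $F=\mathcal E-\frac12\|\cdot\|^2$ with $\ell=M-1$:

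$$\mathcal E(y)\ge\mathcal E(z)+\langle\nabla\mathcal E(z),y-z\rangle+\tfrac12\|y-z\|^2+\frac{\|\nabla F(y)-\nabla F(z)\|^2}{2(M-1)}.$$

Add the cases $(y,z)=(p,x),(p,0),(x,0)$ with weights $r$, $r(r-1)$ and $r-1$. Use the identity

$$r\|x-p\|^2+r(r-1)\|p\|^2+(r-1)\|x\|^2=\|x-rp\|^2+2(r-1)\|x\|^2$$

for the points, and again for their gradients under $F$. Dropping one nonnegative square gives

$$r^2\mathcal E(p)-\mathcal E(x)\ge-r\langle g,d\rangle+\tfrac12\|x-rp\|^2+(r-1)\Big(\|x\|^2+\frac{\|g-x\|^2}{M-1}\Big).$$

Put $\zeta=(J-I)g$. Since $rd=(x-rp)+(r-1)x$,

$$r\langle\zeta,d\rangle+\tfrac12\|x-rp\|^2\ge(r-1)\langle\zeta,x\rangle-\tfrac12\|\zeta\|^2.$$

So the left side of (8) is at least

$$(r-1)\Big(\big\|x+\tfrac\zeta2\big\|^2+\frac{\|g-x\|^2}{M-1}\Big)-\frac{r+1}4\|\zeta\|^2.$$

By Cauchy–Schwarz, the large parenthesis is at least $\|g+\zeta/2\|^2/M$. Since $(r-1)/M=(r+1)\tau^2$, the whole expression is at least

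$$\frac{r+1}4\Big(\tau^2\|(J+I)g\|^2-\|(J-I)g\|^2\Big).$$

This is nonnegative, because each eigenvalue $j\in[\kappa^{-1/2},\kappa^{1/2}]$ of $J$ satisfies $|j-1|\le\tau(j+1)$. ∎

## D Proofs of the Matching Lower Bounds

**The instance.** Fix $\kappa_0\in(1,\kappa)$ and put

$$\tau_0=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad e_\pm=\frac{(\pm1,1)}{\sqrt2},\qquad H=\mathrm{diag}(\kappa_0,1),\qquad d=e_++\tau_0e_-.$$

Then $d_1>0$ and $Hd=\sqrt{\kappa_0}\,(e_+-\tau_0e_-)$. In App. A, take

$$\lambda=1,\qquad c=0,\qquad u=\frac{2Hd}{1-b},\qquad\xi\sim\mathcal N\Big(0,\mathrm{diag}\big(4(\kappa_0-1)/v,\ \delta^2\big)\Big).$$

Within-class pairs have target $m_a=m_{=}:=d/(1-b)$. Cross-class pairs have target $m_a=m_{\ne}:=m_{=}-d$. For small $\delta$,

$$I\preceq\nabla^2L_a\preceq I+\tfrac14\mathbb EX_aX_a^\top=H+O(\delta^2)\preceq\kappa I.$$

Let $P$ be uniform on the cross-class pairs, and start at its minimizer $w_P$. By (1) and strong convexity, $w_P/\delta=m_{\ne}+O(\delta^2)$.

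For a convex quadratic $Q$ with minimum $0$, define $\psi(\delta q)=-Q(q)$. The affine function

$$\Gamma(q)=-\langle\nabla Q(q),Hd\rangle$$

is the limiting advantage in gain of within-class over cross-class pairs. It may be negative at some reachable models, so a policy could try to lower its regret by switching back and forth. The next lemma rules this out.

**Lemma D.1.** *Suppose $\Gamma(m_{=})>0$, $\Gamma(m_{\ne})>0$ and $\partial_1\Gamma\le0$. Then $\mathcal E(w_P)=Q(m_{\ne})+O(\delta^2)$, and every policy satisfies*
$$\overline{\mathcal E}_T\ge Q(m_{=})-C(\delta^2+\mathrm{err}),$$
*with $C$ independent of $\delta$.*

*Proof.* The first claim follows from the estimate of $w_P$.

Let $o_t\in\{0,1\}$ indicate that $a_t$ is a cross-class pair. In Lemma A.1, write $q^t=m_{=}-(x^t_1d_1,x^t_2d_2)$. Then $x^1=(1,1)$, $x^t\in[0,1]^2$, and

$$x^{t+1}=x^t+\eta\big(\kappa_0(o_t-x_1^t),\ o_t-x_2^t\big).\tag{9}$$

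Consider the storage function

$$U(x)=\frac{(x_1-x_2)^2}2+\frac{(x_1-\kappa_0x_2)^2}{2\kappa_0}.$$

Its derivative in the direction $(\kappa_0(o-x_1),\,o-x_2)$ equals

$$(\kappa_0-1)\,o\,(x_1-x_2)-(\kappa_0+1)(x_1-x_2)^2.$$

Hence $U(x^{t+1})-U(x^t)\le\eta(\kappa_0-1)\,o_t(x_1^t-x_2^t)+C\eta^2$. Since $U$ is bounded on $[0,1]^2$, every run satisfies

$$\frac1T\sum_to_t(x_1^t-x_2^t)\ge-C\Big(\eta+\frac1{\eta T}\Big).\tag{10}$$

By Lemma A.1, $G^t_{11}-G^t_{a_t}=o_t\Gamma(q^t)+O(\delta^2)$. Since $\Gamma$ is affine,

$$\Gamma(q^t)=(1-x_2^t)\,\Gamma(m_{=})+x_2^t\,\Gamma(m_{\ne})-d_1\,\partial_1\Gamma\cdot(x_1^t-x_2^t).$$

The coefficient $-d_1\partial_1\Gamma$ is a nonnegative constant, so (10) gives

$$\mathrm{Reg}_T\ge\min\{\Gamma(m_{=}),\Gamma(m_{\ne})\}\cdot\frac1T\sum_t\mathbb Eo_t-C\Big(\delta^2+\eta+\frac1{\eta T}\Big).$$

The expected fraction of cross-class steps is therefore at most $C(\delta^2+\mathrm{err})$. Summing (9) gives $\sum_tx_l^t\le\sum_to_t+1/\eta$ for $l=1,2$. Finally,

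$$\mathcal E(w^t)\ge Q(m_{=})-C(x_1^t+x_2^t+\delta^2),$$

and averaging proves the lemma. ∎

**Proof of Theorem 2(b).** Take $0<\tau'<\tau_0$ and $D>\|d\|$. Define

$$n=\frac{\tau'e_++e_-}{\sqrt{1+\tau'^2}},\qquad\ell(q)=\sqrt{E_0}+\frac{\langle n,q-m_{\ne}\rangle}D,\qquad Q=\ell^2.$$

Since $\langle n,Hd\rangle<0$, the function $\Gamma$ is a positive multiple of $\ell$. Also $\langle n,d\rangle>0$ and $n_1<0$, so Lemma D.1 applies.

We have $\gamma=2/(\delta D)^2$. Since $\|q^t-m_{\ne}\|\le\|d\|<D$, the radius $R=\delta D$ is valid for small $\delta$. Thus $\gamma R^2=2$. Moreover,

$$Q(m_{\ne})=E_0,\qquad Q(m_{=})=\Big(\sqrt{E_0}+\frac{\langle n,d\rangle}D\Big)^2.$$

As $\tau'\uparrow\tau_0$ and $D\downarrow\|d\|$,

$$\frac{\langle n,d\rangle}D\to\frac{2\tau_0}{1+\tau_0^2}=\frac{\kappa_0-1}{\kappa_0+1}.$$

Choose $\kappa_0$ close to $\kappa$, then $\tau'$ and $D$ close to their limits, and then $\delta$ small. ∎

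**Proof of Theorem 3(b).** Choose $\kappa_0\in(1,\kappa)$ with

$$M\tau_0^2<1,\qquad\rho_0:=\Big(\frac{1+M\tau_0^2}{1-M\tau_0^2}\Big)^2>\rho'.$$

If $\rho<\infty$, take $\kappa_0$ close to $\kappa$. Otherwise take $\tau_0$ just below $M^{-1/2}\le\tau$.

Let $A=e_+e_+^\top+Me_-e_-^\top$ and

$$\bar x=\frac{1+M\tau_0^2}2\Big(e_++\frac{e_-}{M\tau_0}\Big),\qquad\text{so that}\qquad\bar x-d=\frac{1-M\tau_0^2}2\Big(-e_++\frac{e_-}{M\tau_0}\Big).$$

Direct calculation gives

$$\langle A\bar x,Hd\rangle=0,\qquad a_0:=\langle Ad,Hd\rangle=\sqrt{\kappa_0}\,(1-M\tau_0^2)>0.$$

For $\epsilon>0$, put $q^*=m_{=}-\bar x+\epsilon d$ and $Q(q)=\frac12(q-q^*)^\top A(q-q^*)$. This objective has condition number $M$, and

$$\Gamma(m_{=})=\epsilon a_0,\qquad\Gamma(m_{\ne})=(1+\epsilon)a_0,\qquad\partial_1\Gamma=-\sqrt{\kappa_0/2}\,(1+M\tau_0)<0.$$

So Lemma D.1 applies. The formulas for $\bar x$ and $\bar x-d$ show that, as $\epsilon\downarrow0$, the value $Q(m_{\ne})$ has a positive limit and $Q(m_{=})/Q(m_{\ne})\to\rho_0$. Choose $\epsilon$ so that this ratio exceeds $\rho'$, and then choose $\delta$ small. ∎

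## E Limitations

The results are worst-case statements about a linear head with unnormalized steps of constant size. They do not contradict the theorems or experiments of Ramasubramanian et al. (2024).

The lower bounds use two classes and small logits. Their constants depend on the instance, so the collapse may take many steps. Theorem 1 does not cover coverage constraints, and it treats the current-gain policy only for large $s$. The objectives that attain the bounds in Theorems 2 and 3 are concave quadratics in $W$, not confusion-matrix metrics.
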